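# The First-Order Optimal Delay of Parallel Change Detection and Isolation under False Discovery Rate Control with Unknown Type Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract**—Each of $K$ independent data streams may undergo a change of one of $J$ types. A decision maker must declare the changes and their types, keeping the false discovery rate (FDR) at most $\alpha$ whatever the type frequencies are. Chen, Zhang and Poor state a delay bound for this problem whose leading term is $\log(1/\alpha)/I^*$, where $I^*$ is the smallest relevant Kullback–Leibler divergence. We determine the optimal average decision delay to first order as $\alpha\to0$, for every growth rate of $K$. We assume known, linearly independent densities whose likelihood ratios have all moments. The change point prior is fixed, gives positive probability to no change, and has a finite conditional mean. When a confusable type is rare or absent, the optimal delay can decrease with $K$, because the streams jointly certify its rarity. In a Gaussian example with $K=\alpha^{-\kappa}$, the isolation delay is multiplied by $1-\kappa$, $1/(4\kappa)$, $(2-\kappa)/4$ and $0$ in four successive phases. The lower bound holds for all procedures meeting the FDR requirement. One procedure attains it without knowing either prior, and controls the FDR for every configuration of change points and types.

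**Index Terms**—average decision delay, change isolation, false discovery rate, lower bound, sparse mixture detection

## I. INTRODUCTION

In change detection and isolation, a decision maker must announce both that the distribution of the data has changed and which of several alternatives has taken over. The single-stream theory was developed by Nikiforov [2] and Lai [3], and in a Bayesian form by Dayanik, Powell and Yamazaki [4]. Roughly speaking, an error level $\alpha$ requires $\log(1/\alpha)$ units of evidence against every competing explanation, so the closest competitor sets the delay.

Chen, Zhang and Poor [1] considered $K$ parallel streams, each with its own change point and type. Their error metric is the false discovery rate (FDR) [5], with both early and wrongly typed declarations counted as false. For their procedure MDI-FDR, they state a bound on the average decision delay (ADD) with leading term $\log(1/\alpha)/I^*$ [1, Thm. 6]. They point out that the procedure makes no use of the type frequencies, and they give no lower bound over all procedures.

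Later work has treated communication constraints [6], optimality under posterior risk constraints with a known prior [7], [8], and frequentist error metrics, with a minimax delay bound for a fixed number of streams [9]; see [10] for a survey. The works [6]–[9] do not address the isolation of types. To our knowledge, the optimal delay in the isolation problem of [1] has not been determined.

Many streams can help with isolation in the following way. Suppose that type 1 is common, while a similar type 2 does not occur. If this were known, no time would be spent separating the two. A procedure that is valid for all frequencies cannot assume it, but it can use all the streams to bound the frequency of type 2. The smaller that bound, the less evidence each stream needs. The bound takes time to improve, however, and the changed streams wait meanwhile. The optimal delay balances these two sources of evidence.

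Our contributions, under the assumptions of Section II, are as follows.

1. We construct a procedure that uses no prior and controls the FDR for every configuration, simultaneously at all epochs (Theorem 1).
2. We bound its ADD as $\alpha\to0$ (Theorem 3), and prove a matching lower bound for all procedures that control the FDR under every type distribution (Theorem 4).
3. We evaluate the optimum for Gaussian shifts. The constant $1/I^*$ can be improved by an arbitrarily large factor, and the result shows how many streams each improvement requires.

Several ingredients are borrowed. The detection boundary for sparse mixtures is due to Ingster [11] and Donoho and Jin [12], and was extended to general distributions by Cai and Wu [13]. Chan [14] found a boundary of this kind for detecting a change common to several streams, and [15] studies confidence bounds for sparse mixing proportions. Estimated proportions are used to relax FDR thresholds in [16], and their estimation by dual functions goes back to Robbins [17]. Our FDR proof uses the e-value argument of Wang and Ramdas [18], with statistics in the spirit of [19] and [20]. What is new is that a sparse mixture boundary, combined with each stream's own evidence, gives the optimal FDR-constrained delay.

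Section II sets up the problem. Sections III and IV present and analyze the procedure. Section V proves the lower bound, Section VI works out the Gaussian case, and Section VII concludes.

## II. PROBLEM SETUP

Write $[J]=\{1,\dots,J\}$ and $[J]_0=\{0\}\cup[J]$. Stream $k\in[K]$ has a change point $t_k\in\{1,2,\dots,\infty\}$ and a type $j_k\in[J]$. Given the *configuration* $(t_k,j_k)_{k\in[K]}$, all observations are independent. The observation $X_n^{(k)}$ has density $h_0$ for $n<t_k$ and $h_{j_k}$ for $n\ge t_k$. We assume throughout:

**(A1)** The densities $h_0,\dots,h_J$ are fixed, known, positive on a common support, and linearly independent. Moreover, $\int h_g(h_i/h_j)^r<\infty$ for all $g,i,j$ and all real $r$.

Gaussian densities with distinct means and a common variance satisfy (A1). Put
$$I_{jg}=\int h_j\log\frac{h_j}{h_g},\qquad I^*=\min_{j\in[J]}\ \min_{g\in[J]_0\setminus\{j\}}I_{jg}>0 .$$

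Delays are evaluated under the Bayesian model of [1]:

**(A2)** The change points are i.i.d. with a fixed law $\pi$, where $0<\pi_\infty<1$ and $\mathbb E[t_k\mid t_k<\infty]<\infty$. Independently, the types are i.i.d. with law $p=(p_1,\dots,p_J)$.

**Definition.** A decision procedure, possibly randomized, observes all undeclared streams at each epoch and may then declare some of them. Stream $k$ is declared at epoch $T_k\le\infty$ with type $\hat j_k$. A declaration is false if $T_k<t_k$ or $\hat j_k\ne j_k$. Let $R_n$ and $V_n$ count all declarations and false declarations up to epoch $n$. Define
$$\mathrm{FDR}=\mathbb E\Big[\frac{V_\infty}{R_\infty\vee1}\Big],\qquad 
\mathrm{ADD}=\frac1K\sum_{k=1}^K\mathbb E\big[(T_k-t_k)^+\mid t_k<\infty\big].$$
The procedure is *$\alpha$-valid* if $\mathrm{FDR}\le\alpha$ under $(\pi,p')$ for every type distribution $p'$.

In [1] the delay is conditioned on no early declaration. Since $\mathbb EV_\infty\le K\cdot\mathrm{FDR}$, excluding those streams from the average changes it by a factor $1+O(\alpha)$. We impose no deadline, but our FDR guarantee covers any deadline.

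Let $L=\log(1/\alpha)$. All limits are along a sequence $\alpha\to0$, on which $K$ and $p$ may vary, such that
$$\frac{\log K}{L}\to\kappa\in[0,\infty],\qquad p\to\bar p,\qquad \frac{\log(1/p_g)}{L}\to\theta_g\in[0,\infty].\tag{1}$$
Every sequence has a subsequence of this form. An absent type has $\theta_g=\infty$. By convention, $p_0=1$ and $\theta_0=0$.

For a vector $s=(s_i)_{i\in[J]_0\setminus\{g\}}$, let $|s|=\sum_is_i$ and
$$\Psi_g(s)=\log\int h_g\prod_{i\ne g}\Big(\frac{h_g}{h_i}\Big)^{s_i}.$$
This function is finite and convex. By Jensen's inequality it is nonnegative for $s\ge0$. Let $\mathcal S_g$ be the set of $s\ge0$ with $|s|\le1$ and with $s_i=0$ whenever $\theta_i=\infty$. Taking $0\cdot\infty=0$, define for $x\ge0$
$$\xi_g(x)=\min\Big\{1,\ \theta_g,\ \min_{s\in\mathcal S_g}\frac{\kappa+s\cdot\theta+x\Psi_g(s)}{1+|s|}\Big\}.\tag{2}$$
Each $\xi_g$ is nonnegative, nondecreasing, concave and Lipschitz, and $\xi_0\equiv0$. Finally, put
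$$d_j=\min\big\{x\ge0:\ xI_{jg}+\xi_g(x)\ge1\ \text{ for all }g\in[J]_0\setminus\{j\}\big\}.\tag{3}$$
Note that $1/I_{j0}\le d_j\le1/I^*$.

We will show that the optimal ADD is asymptotic to $L\sum_j\bar p_jd_j$. To interpret (3), consider epoch $xL$. By then the streams can jointly certify that type $g$ has frequency at most about $\alpha^{\xi_g(x)}$. A stream of type $g$ looks like a typical stream of type $j$ with probability about $\alpha^{xI_{jg}}$. The product of the two must not exceed $\alpha$.

## III. DECISION PROCEDURE

The procedure, MDI-Survey, holds back a small random panel of streams and uses it to bound the type counts. Set
$$\eta=\frac1{1+L},\qquad \ell=\lceil\sqrt L\rceil,\qquad N=\lceil 2L/I^*\rceil .$$
Each stream joins the panel independently with probability $\eta$. Panel streams cannot be declared until after epoch $N$.

By linear independence, the map $\varphi\mapsto(\int\varphi h_i)_{i\in[J]_0}$ sends the bounded functions onto $\mathbb R^{J+1}$. Fix functions $\varphi_g$ and a constant $B$ such that
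$$|\varphi_g|\le B,\qquad \int\varphi_gh_i=\mathbf 1\{i=g\}.\tag{4}$$

A *probe* $a=(g,\tau,b,y)$ consists of a type $g\in[J]$, integers $\tau\ge1$ and $b\ge0$ with $\tau+b\ell\le N$, and thresholds $y_i\in\{-\infty\}\cup(\mathbb Z\cap[-L,L])$ for $i\in[J]_0\setminus\{g\}$. Divide the epochs $\tau+1,\dots,\tau+b\ell$ into $b$ consecutive blocks of length $\ell$. A stream *passes* the probe if every block satisfies
$$\sum_{n\in\text{block}}\log\frac{h_g(X_n)}{h_i(X_n)}\ge y_i\quad\text{for all }i\ne g .$$
Let $q_a$ be the probability that i.i.d. $h_g$ data pass, and discard probes with $q_a=0$. The number of probes is $M=O(L^{J+2})$. Put $z=\log(4M/\alpha)=O(L)$.

Let $W_a$ be the number of panel streams that pass, and let $Y_a$ be the sum of $\varphi_g(X_\tau^{(k)})$ over those streams. Define
$$U_a=\frac{2\big(Y_a+B\sqrt{2zW_a}+z\big)}{\eta q_a}.\tag{5}$$
For $\tau\le n$, let $U_n(g,\tau)$ be the minimum of $U_a$ over probes $(g,\tau,b,y)$ with $\tau+b\ell\le n$, clipped to $[1,K]$. It equals $K$ if there is no such probe.

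For each stream, let
$$\Lambda_n(g,\tau)=\prod_{m=\tau}^n\frac{h_g(X_m)}{h_0(X_m)},\qquad \gamma_\tau=\frac1{J\tau(\tau+1)},\qquad G_n=\sum_{g\in[J]}\sum_{\tau\ge1}\gamma_\tau\Lambda_n(g,\tau),$$
where empty products equal one. The weights in $G_n$ sum to one. The statistics of the stream are
$$S_n(j)=\frac{G_n}{K\ \vee\ \max_{g\in[J]\setminus\{j\},\,\tau\le n}U_n(g,\tau)\Lambda_n(g,\tau)/\gamma_\tau},\qquad S_n=\max_{j\in[J]}S_n(j).\tag{6}$$

**Algorithm 1: MDI-Survey**

1. Draw the panel, and set $R_0=0$ and $n=1$.
2. Sample the undeclared streams and compute (6). Call a stream *eligible* if it is outside the panel or if $n>N$.
3. Sort the statistics of the eligible undeclared streams as $S_{(1)}\ge S_{(2)}\ge\cdots$. Find the largest $i$ with
$$S_{(i)}\ge\frac{4}{\alpha(R_{n-1}+i)},$$
taking $i=0$ if there is none.
4. Declare the first $i$ streams, each with a type maximizing $S_n(j)$. Set $R_n=R_{n-1}+i$, increase $n$, and return to step 2.

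## IV. ANALYSIS OF THE DECISION PROCEDURE

### A. False Discovery Rate

**Theorem 1.** *Under (A1), for every $K$, every $\alpha\in(0,1)$ and every fixed configuration, MDI-Survey satisfies*
$$\mathbb E\Big[\sup_n\frac{V_n}{R_n\vee1}\Big]\le\alpha .$$
*In particular, it is $\alpha$-valid.*

*Proof.* We first show that the panel gives valid upper bounds, and then use them to bound the false declarations.

**Part 1:** Let $m(g,\tau)=\#\{k:j_k=g,\ t_k\le\tau\}$, and fix a probe $a=(g,\tau,b,y)$. Let $W'$ count those of these $m(g,\tau)$ streams that join the panel and pass. It is binomial with mean $\mu=m(g,\tau)\eta q_a$. Hence $\mathbb Ee^{-W'}\le e^{-\mu/2}$, and
$$\mathbb P(W'+z<\mu/2)\le e^{-z}.$$

Condition on the panel and on all data after epoch $\tau$. Then $Y_a$ is a sum of $W_a$ independent variables in $[-B,B]$, and by (4) its mean is $W'$. Hoeffding's inequality gives
$$\mathbb P\big(Y_a+B\sqrt{2zW_a}<W'\big)\le e^{-z}.$$
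A union bound over the probes shows that the event
$$\mathcal E=\{U_n(g,\tau)\ge m(g,\tau)\text{ for all }g\text{ and }\tau\le n\}$$
has probability at least $1-2Me^{-z}=1-\alpha/2$.

**Part 2:** For stream $k$, let $Z_n^{(k)}=G_n/\Lambda_n(j_k,t_k)$. This is a mixture of likelihood ratios against the true law of the stream. It is therefore a nonnegative martingale of mean one in the filtration generated by the panel and all the data.

Suppose that $\mathcal E$ holds and that stream $k$ is falsely declared at epoch $n$. If $n<t_k$, then (6) gives $S_n\le Z_n^{(k)}/K$. Otherwise the declared type is wrong, and (6) gives $S_n\le Z_n^{(k)}\gamma_{t_k}/m(j_k,t_k)$. In both cases $S_n\le w_kZ_n^{(k)}$, where
$$w_k=\frac1K+\mathbf 1\{t_k<\infty\}\frac{\gamma_{t_k}}{m(j_k,t_k)},\qquad \sum_kw_k\le2 .$$
A stream declared at epoch $n$ has $1/R_n\le\alpha S_n/4$. Thus, on $\mathcal E$,
$$\sup_n\frac{V_n}{R_n\vee1}\le\sum_{k\text{ false}}\frac1{R_{T_k}}\le\frac\alpha4\sum_kw_kZ^{(k)}_{T_k}\mathbf 1\{T_k<\infty\}.$$
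By optional stopping, the right side has expectation at most $\alpha/2$. The complement of $\mathcal E$ contributes at most $\alpha/2$. $\square$

### B. Average Decision Delay

We first show that the panel attains the exponent (2). We use the following standard fact. Let $\bar Z_\ell$ be the mean of $\ell$ i.i.d. random vectors whose log moment generating function $\Psi$ is finite everywhere. Then, for every vector $c$ and every $\epsilon>0$,
$$\liminf_{\ell\to\infty}\frac1\ell\log\mathbb P(\bar Z_{\ell,i}>c_i-\epsilon\ \text{ for all }i)\ \ge\ -\inf_{v\ge c}\Psi^*(v)\ =\ -\sup_{s\ge0}\{s\cdot c-\Psi(s)\}.\tag{7}$$
Here $\Psi^*$ is the convex conjugate. The inequality follows from Cramér's theorem [21, Thm. 2.2.30], and the equality from Fenchel duality [22, Thm. 31.4].

**Lemma 2.** *Assume (A1), (A2) and (1). For every $\delta>0$, with probability tending to one,*
$$U_n(g,\tau)\le K\exp\Big\{-L\Big[\xi_g\Big(\frac{n-\tau}L\Big)-\delta\Big]\Big\}\quad\text{for all }g\in[J],\ 1\le\tau\le n\le N.$$

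*Proof.* Taking $s=0$ in (2) shows that $\xi_g\le\min(1,\kappa)$. So the right side eventually exceeds one, and the clipping is harmless.

Fix $g$ and $u\ge0$, and write $\xi=\xi_g(u)$. We will show that for large $L$, and every $\tau$ with $\tau+uL\le N$, some probe $a=(g,\tau,b,y)$ with $b=\lfloor uL/\ell\rfloor$ satisfies
$$\mathbb E|U_a|\le Ke^{-L(\xi-\delta)}.\tag{8}$$
This suffices. Apply Markov's inequality, with a union bound over the $O(L)$ values of $\tau$ and a fine finite grid of values of $u$. Rounding $(n-\tau)/L$ down to the grid and using the Lipschitz property then gives the lemma with $3\delta$ in place of $\delta$.

**Part 1:** Let $\Pi_a$ be the prior probability that a stream passes. The variable $Y_a$ is a sum of $K$ i.i.d. terms, with
$$0\le\mathbb EY_a\le K\eta p_gq_a,\qquad \operatorname{Var}Y_a\le B^2\,\mathbb EW_a,\qquad \mathbb EW_a\le K\Pi_a.$$
Since $z$ and $1/\eta$ are $O(L)$, (5) yields
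$$\frac{\mathbb E|U_a|}K\le2p_g+e^{o(L)}\bigg[\frac1{Kq_a}+\sqrt{\frac{\Pi_a}{Kq_a^2}}\bigg].\tag{9}$$
Also $p_g\le e^{-L(\xi-o(1))}$, because $\xi\le\theta_g$.

If $u=0$, then $q_a=\Pi_a=1$. Taking $s_0=1$ in (2) gives $\xi\le\kappa/2$, so (8) follows. From now on let $u>0$.

**Part 2:** Let $\mathcal A=\{i\in[J]_0\setminus\{g\}:\theta_i<\infty\}$, which contains $0$, and let $\kappa'=\min(\kappa,2)$. For $\sigma\ge0$ define
$$f(\sigma)=\min\{s\cdot\theta+u\Psi_g(s):\ s\ge0\text{ supported on }\mathcal A,\ |s|=\sigma\}.$$
This function is finite, convex and nonnegative, with $f(0)=0$. Moreover,
$$\kappa'+f(\sigma)\ge(1+\sigma)\xi\qquad(0\le\sigma\le1).\tag{10}$$
This follows from (2) if $\kappa\le2$, and from $\xi\le1$ otherwise.

Let $f'(1)$ be a subgradient at $1$, and set
$$\zeta=\min\{\xi,f'(1)\},\qquad \rho=\sup_{\sigma\ge0}\{\zeta\sigma-f(\sigma)\}\ge0.$$
We claim that
$$\kappa'-\rho\ge\xi,\qquad \kappa'-\rho+\zeta\ge2\xi.\tag{11}$$
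Since $\zeta\le f'(1)$, the supremum is attained in $[0,1]$. The first inequality then follows from $\zeta\le\xi$ and (10). If $\zeta=\xi$, the second is the same as the first. Otherwise $\zeta=f'(1)$, so $\rho=\zeta-f(1)$, and the second is (10) at $\sigma=1$.

**Part 3:** Choose $y_i=\lfloor\ell(\zeta-\theta_i-\delta)/u\rfloor$ for $i\in\mathcal A$, and let the other thresholds be $-\infty$. These values are allowed for large $L$, and
$$by_i=L(\zeta-\theta_i-\delta)+o(L)\qquad(i\in\mathcal A).$$
Let $q$ be the probability that a single block of $h_g$ data meets the thresholds. Applying (7) with $c_i=(\zeta-\theta_i)/u$ gives $q\ge e^{-\ell(\rho/u+o(1))}$. Hence
$$q_a=q^b\ge e^{-L(\rho+o(1))}.\tag{12}$$

Put $y_g=0$. By a change of measure, a block of $h_i$ data with $i\in\mathcal A\cup\{g\}$ meets the thresholds with probability at most $qe^{-y_i}$. Consider a stream of such a type $i$, where type $0$ means no change. Whatever its change point, at least $b-1$ of its blocks consist entirely of $h_0$ data or entirely of $h_i$ data. It therefore passes with probability at most
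$$\big(q\max\{e^{-y_0},e^{-y_i}\}\big)^{b-1}=e^{o(L)}q_a\max\{e^{-by_0},e^{-by_i}\}.$$
The remaining types have probability $o(e^{-CL})$ for every $C$. Averaging over types gives, uniformly in $\tau$,
$$\Pi_a\le e^{L(\delta+o(1))}q_a\,(e^{-L\zeta}+p_g).$$
By (11) and (12),
$$\frac1{Kq_a}\le e^{-L(\xi-o(1))},\qquad \frac{e^{-L\zeta}+p_g}{Kq_a}\le e^{-L(2\xi-o(1))}.$$
Substituting into (9) proves (8). $\square$

**Theorem 3.** *Under (A1), (A2) and (1), MDI-Survey satisfies*
$$\limsup\frac{\mathrm{ADD}}{L}\le\sum_{j=1}^J\bar p_jd_j .$$

*Proof.* Let $k$ be a uniformly chosen stream, and omit its index. For every $v>0$, fewer than $4/(\alpha v)$ eligible streams with $S_n\ge v$ remain undeclared after epoch $n$, since otherwise the index in step 3 would not be maximal. Take $v=4e^{L+w}/K$. For every event $F$ and every $w>0$, we obtain
$$\mathbb P(T>n,F)\le\eta\mathbf 1\{n\le N\}+e^{-w}+\mathbb P\big(KS_n<4e^{L+w},F\big).\tag{13}$$
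Here $S_n$ is defined from the complete data of the stream, whether or not it is still observed.

**Part 1:** We first control long delays. Let $e^{-\beta}=\max_{i\ne g}\int\sqrt{h_ih_g}<1$. Condition on the stream having type $j$ and change point $t\le n/2$. Since $U_n\le K$,
$$KS_n\ge\frac{\gamma_n^2\Lambda_n(j,t)}{1\vee\max_{g\ne j,\,\tau\le n}\Lambda_n(g,\tau)}.$$
The denominator is the maximum of at most $Jn+1$ likelihood ratios $\Lambda'$. Each corresponds to a law that differs from the true one at all epochs $t,\dots,n$. Therefore $\mathbb E\sqrt{\Lambda'/\Lambda_n(j,t)}\le e^{-\beta n/2}$. By Markov's inequality, $KS_n\ge\gamma_n^2e^{\beta n/2}$ except with probability at most $(Jn+1)e^{-\beta n/4}$.

Use (13) with $w=\beta n/8$. For a sufficiently large constant $C$, large $L$, and all $n\ge CL$,
$$\mathbb P(T>n,\ t<\infty)\le\mathbb P(n/2<t<\infty)+e^{-\beta n/8}+(Jn+1)e^{-\beta n/4}.$$
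The right side is summable by (A2), so
$$\mathbb E[(T-CL)^+;\ t<\infty]=O(1).\tag{14}$$

**Part 2:** Fix $j$ and $x\in(d_j,2/I^*)$, and let $n=\lfloor xL\rfloor\le N$. Given type $j$ and a finite change point $t$, the strong law of large numbers gives, uniformly in $\tau\le n$,
$$\log\Lambda_n(j,t)=nI_{j0}+o(L),\qquad 
\log\frac{\Lambda_n(j,t)}{\Lambda_n(g,\tau)}=\tau I_{j0}+(n-\tau)I_{jg}+o(L).$$
Let $F$ be the event that the stream has type $j$ and $t<\infty$. Combine these expansions with Lemma 2 and $\gamma_n=e^{-o(L)}$. On $F$, outside an event of vanishing probability,
$$\frac{\log(KS_n)}L\ge\min\Big\{xI_{j0},\ \min_{g\in[J]\setminus\{j\}}\ \min_{0\le u\le x}\big[(x-u)I_{j0}+uI_{jg}+\xi_g(u)\big]\Big\}-2\delta .$$
The bracket is concave in $u$, so its minimum is at an endpoint. At $u=0$ it is at least $xI_{j0}$, and at $u=x$ it equals $xI_{jg}+\xi_g(x)$. Both exceed one because $x>d_j$. For small $\delta$, (13) with $w=\delta L$ gives
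$$\mathbb P(T>xL,\ F)\to0 .$$

Apply this with some $x=x_j$ for each $j$. Together with (14), it yields
$$\mathbb E[T\mid t<\infty]\le L\sum_jp_jx_j+o(L).$$
Letting $x_j\downarrow d_j$ completes the proof. $\square$

## V. A LOWER BOUND FOR ALL DECISION PROCEDURES

The procedures in this section may be designed with knowledge of $\pi$ and $p$. They need only be $\alpha$-valid, which is weaker than the guarantee of Theorem 1.

**Theorem 4.** *Assume (A1), (A2) and (1). For every sequence of $\alpha$-valid procedures, every $j\in[J]$ and every $0<x<d_j$,*
$$\frac1K\sum_{k=1}^K\mathbb P(T_k\le xL,\ t_k<\infty,\ j_k=j)\to0.\tag{15}$$
*Consequently, $\liminf\mathrm{ADD}/L\ge\sum_j\bar p_jd_j$.*

*Proof.* Let $n=\lfloor xL\rfloor$. Since $x<d_j$, there are $g\in[J]_0\setminus\{j\}$ and $\delta>0$ such that $\xi=\xi_g(x)$ satisfies
$$xI_{jg}+\xi+3\delta\le1.\tag{16}$$
We first hide streams of type $g$ in the population, and then show that they would be falsely declared.

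**Part 1:** We construct a type distribution $p'$ with two properties:

- (a) $p'_g\ge e^{-L(\xi+\delta)}$ for large $L$;
- (b) the laws of the first $n$ epochs of $K-1$ streams under $p$ and $p'$ have total variation distance $o(1)$.

If $\xi=\theta_g$, which includes the case $g=0$, take $p'=p$. Otherwise, since $\xi<1$, there is $s\in\mathcal S_g$ such that, with $\sigma=|s|$,
$$(1+\sigma)\xi=\kappa+s\cdot\theta+x\Psi_g(s).\tag{17}$$
Set $\varepsilon=e^{-L(\xi+\delta)}$ and $p'=(1-\varepsilon)p+\varepsilon e_g$, where $e_g$ is the point mass at $g$.

Let $f_{i,\tau}$ be the density of the first $n$ observations of a stream with type $i$ and change point $\tau$, with $f_{0,\tau}$ denoting the no-change density. Let $f_p$ be the marginal density under $(\pi,p)$. Then $f_{p'}=(1-\varepsilon)f_p+\varepsilon f_{e_g}$.

For $r\ge0$ we have $(\sqrt r-1)^2\le\min\{|r-1|,|r-1|^2\}\le|r-1|^{1+\sigma}$. Therefore
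$$H^2:=\int\big(\sqrt{f_{p'}}-\sqrt{f_p}\big)^2\le\varepsilon^{1+\sigma}\Big(1+\int f_{e_g}^{1+\sigma}f_p^{-\sigma}\Big).\tag{18}$$
To bound the integral, put
$$\tilde f_\tau=\tfrac12\pi_\infty f_{0,\tau}+\tfrac12\sum_{i\in[J]}p_if_{i,\tau}.$$
With sums over $\tau$ including $\infty$, we have
$$f_{e_g}=\sum_\tau\pi_\tau f_{g,\tau},\qquad f_p\ge\sum_\tau\pi_\tau\tilde f_\tau,\qquad \tilde f_\tau^{\,\sigma}\ge\frac{\pi_\infty}2\prod_{i:s_i>0}(p_if_{i,\tau})^{s_i}.$$
The function $(v,w)\mapsto v^{1+\sigma}w^{-\sigma}$ is jointly convex and nonincreasing in $w$. Hence
$$\int f_{e_g}^{1+\sigma}f_p^{-\sigma}\le\sum_\tau\pi_\tau\int f_{g,\tau}^{1+\sigma}\tilde f_\tau^{-\sigma}\le\frac2{\pi_\infty}\,e^{n\Psi_g(s)}\prod_{i:s_i>0}p_i^{-s_i}.$$
In the last step, each pre-change epoch contributes a factor one, and each post-change epoch contributes $e^{\Psi_g(s)}\ge1$.

By (17) and (18), $KH^2\le e^{-L((1+\sigma)\delta-o(1))}\to0$. The total variation distance in (b) is at most $\sqrt{KH^2}$, so (b) holds.

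**Part 2:** Fix a finite $\tau$ with $\pi_\tau>0$. Let $A_k=\{T_k\le n,\ \hat j_k=j\}$, and let $a_k$ be its probability under $p$ given $(t_k,j_k)=(\tau,j)$. By (b), this probability is still at least $a_k-o(1)$ when the other streams are drawn under $p'$.

Now replace the type of stream $k$ by $g$, or remove its change if $g=0$. Under type $j$, the log-likelihood ratio of the original stream to the replaced one, up to epoch $n$, is at most $L(xI_{jg}+\delta)$ with probability $1-o(1)$. After the replacement, $A_k$ therefore has probability at least
$$e^{-L(xI_{jg}+\delta)}\big(a_k-o(1)\big)^+,$$
uniformly in $k$. It is now a false declaration.

Under $(\pi,p')$, the replaced state has probability at least $cp'_g$, where $c=\min(\pi_\tau,\pi_\infty)$. Validity under $p'$, together with (a), gives
$$e^{-L}\ge\frac{\mathbb E_{p'}V_\infty}K\ge c\,e^{-L(xI_{jg}+\xi+2\delta)}\Big(\frac1K\sum_ka_k-o(1)\Big).$$
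By (16), $K^{-1}\sum_ka_k\to0$.

Sum over $\tau$ with weights $p_j\pi_\tau$, using dominated convergence. Streams of type $j$ declared with another type add at most $\mathbb E_pV_\infty/K\le\alpha$. This proves (15).

Finally, for any $x_j\in(0,d_j)$, (15) implies
$$\mathrm{ADD}\ge L\sum_jp_jx_j-o(L)-\mathbb E[t_k\mid t_k<\infty].$$
Let $x_j\uparrow d_j$. $\square$

Theorems 1, 3 and 4 together give the optimum.

**Corollary 5.** *Under (A1), (A2) and (1), the infimum of the ADD over $\alpha$-valid procedures satisfies*
$$\mathrm{ADD}^*\sim\log(1/\alpha)\sum_{j=1}^J\bar p_jd_j,$$
*and MDI-Survey attains it to first order.*

Two limiting cases have simple forms.

- If $\kappa=0$, or if every $\theta_g$ is zero, then $d_j=1/\min_{g\ne j}I_{jg}$. Each change is isolated at the single-stream rate, and the other streams give no first-order gain.
- If $\kappa\ge2$, then $\xi_g=\min(1,\theta_g)$ and $d_j=\max_{g\ne j}(1-\theta_g)^+/I_{jg}$. The proof of Theorem 4 then uses only $p'=p$. So no first-order improvement is possible even for a procedure that knows $p$ and controls the FDR only under $p$.

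## VI. A CASE STUDY: GAUSSIAN MEAN SHIFTS

Let $h_i$ be the $\mathcal N(\mu_i,1)$ density, with $\mu_0=0$. Then
$$\Psi_g(s)=\frac12\sum_is_i(\mu_g-\mu_i)^2+\frac12\Big(\sum_is_i(\mu_g-\mu_i)\Big)^2.\tag{19}$$

### A. One Common Type and One Rare Type

**Corollary 6.** *Assume (A2) and (1), with $J=2$, $0<\mu_1<\mu_2$ and $\theta_2\in(0,\infty]$. Then*
$$\frac{\mathrm{ADD}^*}{\log(1/\alpha)}\to\max\Big\{\frac1{I_{10}},\ \frac{(1-\theta_2)^+}{I_{12}},\ \frac{r(\kappa)}{I_{12}}\Big\},$$
*where*
$$r(\kappa)=\begin{cases}1-\kappa,&0\le\kappa\le\frac12,\\[2pt] \dfrac1{4\kappa},&\frac12\le\kappa\le1,\\[6pt] \dfrac{2-\kappa}4,&1\le\kappa\le2,\\[4pt] 0,&\kappa\ge2.\end{cases}$$

*Proof.* Here $\bar p=(1,0)$ and $\theta_0=\theta_1=0$. The first two terms come from $g=0$ in (3) and from $\theta_2$ in (2).

For $g=2$ and $|s|=\sigma$, (19) is minimized by $s_1=\sigma$, with value $I_{12}\sigma(1+\sigma)$. The remaining constraints in (3) are therefore
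$$xI_{12}(1+\sigma)+\frac{\kappa}{1+\sigma}\ge1\qquad(0\le\sigma\le1).$$
With $\lambda=1/(1+\sigma)$, they read
$$xI_{12}\ge\max_{1/2\le\lambda\le1}\lambda(1-\lambda\kappa)^+=r(\kappa).\qquad\square$$

Suppose that type 2 is absent and that $\Delta=\mu_2-\mu_1<\mu_1$, so that $I^*=I_{12}$. The ratio of the optimal delay to the leading term $\log(1/\alpha)/I^*$ of [1] then tends to
$$\max\{r(\kappa),\ \Delta^2/\mu_1^2\}.$$
If $\Delta\le\mu_1/2$, about $\alpha^{-1/2}$ streams halve the delay, and about $\alpha^{-1}$ streams reduce it to a quarter. With $\alpha^{-2}$ streams, isolation adds nothing to the first-order detection delay. The exponent 2 cannot be lowered uniformly over the means: for each $\kappa<2$, we have $r(\kappa)>\Delta^2/\mu_1^2$ once $\Delta/\mu_1$ is small enough.

### B. An Absent Type between Two Common Types

The optimum also depends on how well the common types jointly conceal a rare one. Take $J=3$ and post-change means $\mu,\mu+\Delta,\mu+2\Delta$, with $\mu\ge2\Delta>0$. Let $p=(\frac12,0,\frac12)$ and $I=\Delta^2/2$.

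For $g=2$ and $|s|=\sigma$, the minimum of (19) is $\sigma I$, attained at $s_1=s_3=\sigma/2$. The corresponding constraint is $xI\ge(1+\sigma-\kappa)/(1+2\sigma)$, whose right side is monotone in $\sigma$. Including the constraint from $I_{13}=4I$, we obtain
$$d_1=d_3=\frac1I\max\Big\{1-\kappa,\ \frac{2-\kappa}3,\ \frac14\Big\}.$$

At $\kappa=1$ the optimal delay is thus asymptotic to $L/(3I)$. With only type 1 present it would be $L/(4I)$, and separating type 1 from type 3 also takes only $L/(4I)$. The additional delay arises because type 2 is hidden from both sides, so its absence takes longer to certify.

## VII. CONCLUSION

Under (A1) and (A2), we have determined the first-order optimal delay, as $\alpha\to0$, for the parallel detection and isolation problem of [1] when the FDR must be controlled for all type frequencies. A stream can be declared once its own evidence against each competing type, together with the certifiable rarity of that type, reaches $\log(1/\alpha)$.

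The delay results are asymptotic. MDI-Survey spends polylogarithmic factors in its confidence bounds, and we make no claim about its delay at moderate $\alpha$. Second-order terms, priors under which every stream changes, and priors that spread out as $\alpha\to0$ are not treated here.
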